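# Faster Distributed Riemannian Optimization with Random Shuffling under Third-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems minimize an average of $N$ losses over the Stiefel manifold, with the data spread over $n$ workers and read in shuffled order. Xian and Huang showed that Riemannian SGD with random shuffling finds an $\epsilon$-stationary point with $O(\sqrt N\epsilon^{-3})$ stochastic first-order oracle (SFO) calls when $N\le\epsilon^{-2}$. We improve this bound for smoother losses. Assume that each loss has three bounded derivatives and that the average has four. We give single-machine, centralized and decentralized shuffling algorithms that use only gradients and, with high probability, have SFO complexity
$$\tilde O\big(N\epsilon^{-4/3}+N^{3/4}\epsilon^{-5/3}\big).$$
The Riemannian Hessian at the output has no eigenvalue below $-O(\epsilon^{2/3})$. The distributed versions use $\tilde O(\epsilon^{-5/3})$ averaging operations and achieve linear speedup, up to logarithms, for $n\le N^{3/4}$. For $N\ll\epsilon^{-4/3}$, the complexity is also below the best gradient-based bounds we know for sampling with replacement.

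## 1 Introduction

Orthogonality constraints appear in principal component analysis, dictionary learning and neural network training. Large instances are solved on several workers, which communicate through a server or with their neighbors. Each worker typically shuffles its data and reads it sequentially. We study the problem
$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1K\sum_{j=1}^K F_{(i-1)K+j}(x),\tag{1}$$
where $\mathcal M=\{x\in\mathbb R^{d\times r}:x^Tx=I_r\}$ and the $N=nK$ losses may be nonconvex. One SFO call evaluates one gradient $\nabla F_j$. A point is $\epsilon$-stationary if $\|\operatorname{grad}f(x)\|\le\epsilon$.

[Xian and Huang] analyzed centralized and decentralized Riemannian SGD with random shuffling for (1). Their learning rate per epoch is bounded by a constant, so their complete bound is $O(N\epsilon^{-2}+\sqrt N\epsilon^{-3})$. It equals $O(\sqrt N\epsilon^{-3})$ when $N\le\epsilon^{-2}$.

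The losses in the applications above are often polynomial or analytic, and this bound does not benefit from that. We show that two further derivatives reduce the cost substantially. Our contributions are as follows. They assume three bounded derivatives for each $F_j$ and four for $f$.

- We propose a Riemannian Newton-type method with random shuffling, in single-machine, centralized and decentralized forms. It uses gradients only and never forms a Hessian.
- We prove the high-probability SFO complexity $\tilde O(N\epsilon^{-4/3}+N^{3/4}\epsilon^{-5/3})$. Up to logarithms, this is smaller than the bound of [Xian and Huang] by a factor of at least $\epsilon^{-2/3}$ for every $N$. The output is also approximately second-order stationary.
- We prove that $\tilde O(\epsilon^{-5/3})$ averaging operations suffice, with linear speedup up to logarithms for $n\le N^{3/4}$. The decentralized version needs a static network with a spectral gap.

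We claim no improvement under the assumptions of [Xian and Huang] alone. Our method also differs from plain SGD in that it makes full passes at fixed points, all of which are counted. The workers share a random seed, arithmetic is exact, and constants are not optimized.

## 2 Preliminary

### 2.1 Riemannian Optimization

We write $\|\cdot\|$ for the Frobenius norm of a matrix and for the induced norm of a linear or multilinear map. We use the polar retraction
$$R_x(u)=(x+u)(I_r+u^Tu)^{-1/2},\qquad u\in T_x\mathcal M.$$
It is a second-order retraction [Absil and Malick, 2012]. Hence the pullback $h=f\circ R_x$ satisfies $\nabla h(0)=\operatorname{grad}f(x)$ and $\nabla^2h(0)=\operatorname{Hess}f(x)$.

**Lemma 1.** *If $u\in T_x\mathcal M$ and $\|u\|\le1/8$, then $\|D^kR_x(u)\|\le2\cdot k!$ for $1\le k\le4$, and $\|\operatorname{grad}f(R_x(u))\|\le2\|\nabla h(u)\|$.*

Riemannian SGD was introduced in [Bonnabel, 2013]. With replacement, variance reduction gives $O(N+\sqrt N\epsilon^{-2})$ [Zhou *et al.*, 2019]. With a Lipschitz Hessian, [Criscitiello and Boumal, 2023] need $\tilde O(\epsilon^{-7/4})$ full gradients. We follow them in working with pullbacks.

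In Euclidean space, a Lipschitz Hessian gives $\tilde O(N\epsilon^{-3/2}+N^{3/4}\epsilon^{-7/4})$ with replacement [Agarwal *et al.*, 2017; Allen-Zhu and Li, 2018]. See [Q. Zhou, 2026] for lower bounds in that setting. With a Lipschitz third derivative, [Carmon *et al.*, 2017] need $\tilde O(\epsilon^{-5/3})$ full gradients. [Yu *et al.*, 2018] use third-order smoothness for finite sums, but their bound retains a term of order $\epsilon^{-2}$.

### 2.2 Decentralized Optimization

A network is described by a mixing matrix $W$, where $W_{ij}>0$ only if node $i$ receives messages from node $j$. In one round, each node sends one $d\times r$ matrix to its neighbors.

Decentralized gradient methods on the Stiefel manifold were analyzed in [Chen *et al.*, 2021], and decentralized Euclidean shuffling methods in [Huang *et al.*, 2023]. Those methods let the local models differ. Ours makes discrete decisions, so we keep the local models identical.

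### 2.3 Random Shuffling

An *epoch* draws a fresh uniform permutation of the $N$ samples and reads them in that order. At most two gradients are evaluated per sample, and a sample cannot be revisited within the epoch. Samples may be skipped, but we charge $2N$ SFO calls for every epoch regardless.

For Euclidean nonconvex problems, SGD with shuffling has complexity $O(N\epsilon^{-2}+\sqrt N\epsilon^{-3})$ [Mishchenko *et al.*, 2020]. This is the best bound listed for that setting in the survey [Emmanouilidis, 2027]. Variance-reduced shuffling methods reach $O(N\epsilon^{-2})$ [Medyakov *et al.*, 2025; Nguyen *et al.*, 2025].

The difficulty is that the iterate depends on the samples already read, so the unread samples give a biased estimate at that iterate. For a fixed family of linear operators, matrix concentration controls this bias in all directions at once. [Shamir, 2016] used this for least squares. We therefore use mini-batches only to solve linear systems with a fixed Hessian. The main task is to show that $\tilde O(\epsilon^{-4/3})$ such systems suffice for the nonconvex problem.

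## 3 Algorithms

### 3.1 Centralized Algorithm

We first describe the single-machine method, RN-R. Let $0<\epsilon\le G$ and $\delta\in(0,1)$. The constants $G,\Delta,L,H,M$ are defined in Section 4.1. Set
$$D=2^{-8}(\epsilon/M)^{1/3},\quad \sigma=2^{19}M^{1/3}\epsilon^{2/3},\quad \omega=\sqrt M D^2,\quad \bar\omega=2^{17}\omega,$$
$$\kappa=1+L/\sigma,\quad T=\lceil2\Delta/\omega^2\rceil+2,\quad \Gamma=\frac{2Ndr\kappa TG}{\epsilon\delta},$$
$$\Lambda=\lceil C_0\log\Gamma\rceil,\quad\theta=5^{-\Lambda}/4,\quad\mu=2^{16}L\sqrt{\Lambda/N},$$
where $C_0$ is a sufficiently large absolute constant.

**Estimates.** At the current point $x$, let
$$h_j=F_j\circ R_x,\qquad h=f\circ R_x,\qquad A_j=\nabla^2h_j(0),\qquad A=\nabla^2h(0).$$
For a batch $S$, let $A_S$ be the average of the $A_j$ over $j\in S$. We write $A+\tau$ for $A+\tau I$.

The gradient $\nabla h_j(u)=DR_x(u)^*\nabla F_j(R_x(u))$ costs one SFO call. As in [Allen-Zhu and Li, 2018], we approximate $A_jv$ by the finite difference
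$$\frac{\|v\|}{t}\Big(\nabla h_j\big(tv/\|v\|\big)-\nabla h_j(0)\Big),\qquad t=\min\{1/8,\ \theta^3\sigma/H\}.$$
Its error is at most $Ht\|v\|/2$. Averaging gives tangent vectors, marked by tildes, that satisfy
$$\|\widetilde{\nabla h}(u)-\nabla h(u)\|\le\theta G,\qquad\|\widetilde{A_Sv}-A_Sv\|\le\theta^3\sigma\|v\|.\tag{2}$$
The slack in (2) is reserved for communication errors. Computing $\widetilde{\nabla h}(u)$ or $\widetilde{Av}$ takes one epoch.

**Linear systems.** Algorithm 1 solves $Qz=b$ when $\alpha I\preceq Q\preceq\beta I$. It is a restarted and averaged heavy-ball iteration without friction. Compare [Li and Lin, 2023].

> **Algorithm 1** Leap$(Q,b,\alpha,\beta,\vartheta)$
>
> 1. Set $z=0$, $\gamma=\|b\|$ and $s=\lceil8\sqrt{\beta/\alpha}\rceil$.
> 2. While $\gamma>\vartheta\|b\|$, perform the following stage.
>    - Set $z_0=z$, $v_0=0$ and $a=2\gamma/\sqrt{\alpha\beta}$.
>    - For $k=0,\dots,s-1$, obtain an estimate $g_k$ of $Qz_k-b$, and set $v_{k+1}=v_k-g_k/\beta$ and $z_{k+1}=z_k+v_{k+1}$. Report failure if $\|v_{k+1}\|>a$.
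>    - Set $z=\frac1s\sum_{k=0}^{s-1}z_k$ and halve $\gamma$.
> 3. Return $z$.

For $\tau\ge\mu$, let Inner$(\tau,b)$ be Leap$(A+\tau,b,\tau/4,L+\tau,\theta^2)$ with the following estimates. Each stage spends one epoch on $\widetilde{Az_0}$. It then takes consecutive batches $S_1,S_2,\dots$ of size $B=\lfloor N/(2s)\rfloor$ from a second epoch and uses the recursive estimator of [Nguyen *et al.*, 2017]:
$$g_k=\widetilde{Az_0}+\sum_{i=1}^k\widetilde{A_{S_i}v_i}+\tau z_k-b.\tag{3}$$
If $B=0$, each product $\widetilde{Az_k}$ gets its own epoch instead.

The routine Solve$(\tau,b)$ approximates $(A+\tau)^{-1}b$.

- If $\tau\ge\mu$, it returns Inner$(\tau,b)$.
- If $\tau<\mu$, it computes $y=$ Leap$(Q,b,\tau/(4\mu),1,\theta/2)$ for $Q=I-(\mu-\tau)(A+\mu)^{-1}$. Every product with $(A+\mu)^{-1}$ is replaced by Inner$(\mu,\cdot)$. It then returns Inner$(\mu,y)$.

This two-level scheme and the curvature search below follow the shift-and-invert approach of [Garber *et al.*, 2016; Agarwal *et al.*, 2017].

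**Line tests.** We estimate $h(z)-h(0)$ by Simpson's rule:
$$\mathsf S(z)=\tfrac16\big\langle\widetilde{\nabla h}(0)+4\widetilde{\nabla h}(z/2)+\widetilde{\nabla h}(z),\,z\big\rangle.$$
To *move to $z$* means to set $x\leftarrow R_x(z)$ and begin the next iteration. Test$(z)$ evaluates $\mathsf S$ at $\pm z$ and $\pm z/2$. If one of these values is at most $-\frac34\omega^2$, it moves to that point. Otherwise it *rejects*.

For $v\ne0$, let $\hat v=v/\sqrt{2\langle v,\widetilde{Av}+\sigma v\rangle}$, and let $\hat0=0$. Let $\tau_0$ be the smallest of $\sigma,2\sigma,4\sigma,\dots$ that is at least $2L$.

> **Algorithm 2** Riemannian Newton with Random Shuffling (RN-R)
>
> Start at $x=x_0$ and perform at most $T$ iterations of the following steps.
>
> 1. For $\tau=\tau_0,\tau_0/2,\dots,\sigma$:
>    - Draw $w_0$ uniformly from the unit sphere of $T_x\mathcal M$.
>    - Set $w_{i+1}=\tau\,$Solve$(\tau,w_i)$ for $0\le i<\Lambda$, and $w=w_\Lambda/\|w_\Lambda\|$.
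>    - If $\langle w,\widetilde{Aw}\rangle\le-0.28\tau$, move to the one of $\pm Dw$ with smaller $\mathsf S$.
> 2. If $\|\widetilde{\nabla h}(0)\|\le7\epsilon/8$, return $x$.
> 3. Set $u_0=0$. For $j=0,\dots,\Lambda$:
>    - Set $\xi_j=-$Solve$(\sigma,\widetilde{\nabla h}(u_j)+\sigma u_j)$ and $u_{j+1}=u_j+\xi_j$.
>    - If $j=0$, run Test$(\omega\hat\xi_0)$.
>    - If $j\ge1$, set $m_j=(u_{j-1}+u_j)/2$ and run Test$\big(\frac{\bar\omega}3(\hat m_j\pm\hat\xi_{j-1}\pm\hat\xi_j)\big)$ for all four choices of signs.
> 4. Run Test$(u_\Lambda)$. If it rejects, move to $u_\Lambda$.

An undefined operation, or a request for $\widetilde{\nabla h}(u)$ with $\|u\|>D$, ends the run with failure.

Step 3 is Newton's method with a frozen Hessian. [Nesterov, 2021] exploited the fact that convexity bounds the third derivative in terms of the Hessian. Here there is no convexity, and the line tests take its place. Either they find a decrease, or they certify the one bound on the third derivative that the current step needs. The idea of turning a failed convergence argument into a descent step is from [Carmon *et al.*, 2017].

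**The centralized method CRN-R.** In each epoch, every worker shuffles its own data independently. The common seed generates a uniformly random sequence of $N$ worker labels in which each label occurs $K$ times. Each occurrence of $i$ stands for the next sample of worker $i$. The resulting order is a uniform permutation of all $N$ samples.

To average over a batch $S$, worker $i$ forms $y_i$, which is $n/|S|$ times the sum of its own terms. The server broadcasts the mean of the $y_i$. We call this one *averaging operation*. Everything else is as in RN-R.

### 3.2 Decentralized Algorithm

DRN-R replaces the server by the following procedure, with $p$ and $q$ given in Lemma 3. Polynomial gossip is used as in [Scaman *et al.*, 2017], and max-consensus as in [Yadav and Salapaka, 2007].

> **Algorithm 3** Averaging in DRN-R
>
> 1. Use $q$ rounds to compute $y_i'=\sum_jp(W)_{ij}y_j$ at each node $i$.
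> 2. For $q$ further rounds, replace $y_i'$ by the entrywise maximum of itself and the matrices received.
> 3. Project the result onto $T_x\mathcal M$.

Every node runs Algorithm 2 on these averages and draws $w_0$ from the common seed.

## 4 Convergence Analysis

### 4.1 RN-R and CRN-R

All proofs are in the Appendix.

**Assumption 1.** *(Initial Gap) A bound $\Delta\ge f(x_0)-\min_{\mathcal M}f$ is given.*

**Assumption 2.** *(Smooth Losses) Each $F_j$ is $C^3$ near $\mathcal M$. On $\mathcal M$, $\|\nabla F_j\|\le G$, $\|\nabla^2F_j\|\le L_0$ and $\|\nabla^3F_j\|\le H_0$.*

**Assumption 3.** *(Third-Order Smoothness) The average $f$ is $C^4$ near $\mathcal M$. On $\mathcal M$, $\|\nabla^3f\|\le M_0$ and $\|\nabla^4f\|\le M_0$.*

Since $\mathcal M$ is compact, all $C^4$ losses satisfy these assumptions with some constants.

**Lemma 2.** *Under Assumptions 2 and 3, there is an absolute constant $C\ge1$ such that*
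$$L=C(G+L_0),\qquad H=C(G+L_0+H_0),\qquad M=C(G+L_0+M_0)$$
*satisfy, for every $x\in\mathcal M$ and on the ball $\|u\|\le1/8$,*
$$\|\nabla h_j\|\le2G,\quad\|\nabla^2h_j\|\le L,\quad\|\nabla^3h_j\|\le H,\quad\|\nabla^4h\|\le M.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $0<\epsilon\le G$ and $\delta\in(0,1)$. With probability at least $1-\delta$, RN-R returns $x\in\mathcal M$ with*
$$\|\operatorname{grad}f(x)\|\le\epsilon,\qquad\operatorname{Hess}f(x)\succeq-2^{18}M^{1/3}\epsilon^{2/3}I.$$
*It uses $O\big(\Lambda^5T(1+N^{-1/4}\sqrt{L/\sigma})\big)$ epochs. Its SFO complexity is therefore*
$$O\Big(\Lambda^5\big(1+\Delta M^{1/3}\epsilon^{-4/3}\big)\big(N+N^{3/4}L^{1/2}M^{-1/6}\epsilon^{-1/3}\big)\Big).$$

**Remark 1.** For fixed problem constants, this is $\tilde O(N\epsilon^{-4/3}+N^{3/4}\epsilon^{-5/3})$. Apart from those constants, the dimension enters only through the logarithm $\Lambda$. The constant $H$ affects only the finite-difference step.

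Define *parallel time* as the sum, over all averaging operations, of the largest number of SFO calls made by one worker for that operation.

**Theorem 2.** *Under the same assumptions, CRN-R has the guarantees of Theorem 1 and uses $O(\Lambda^5T\sqrt\kappa)$ averaging operations. On the same event of probability at least $1-\delta$, its parallel time is*
$$O\Big(\Lambda^5TK\big(1+N^{-1/4}\sqrt{L/\sigma}\big)+\Lambda^6T\sqrt\kappa\Big).$$

**Remark 2.** There are thus $\tilde O(\epsilon^{-5/3})$ averaging operations, and the parallel time is
$$\tilde O\Big(\frac{N\epsilon^{-4/3}+N^{3/4}\epsilon^{-5/3}}{n}+\epsilon^{-5/3}\Big).$$
This is linear speedup for $n\le N^{3/4}$, that is, for $n\le K^3$.

### 4.2 DRN-R

**Assumption 4.** *(Spectral Gap) The matrix $W$ is doubly stochastic, and $\lambda=\|W-J\|_2<1$, where $J=\frac1n\mathbf1\mathbf1^T$.*

**Lemma 3.** *Under Assumptions 2–4, there is a polynomial $p$ of degree at most $q=O(\Lambda/(1-\lambda))$ such that Algorithm 3 gives every node the same result and (2) holds. If $W$ is symmetric, $q=O(\Lambda/\sqrt{1-\lambda})$ suffices.*

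**Theorem 3.** *Let Assumptions 1–4 hold, and let $0<\epsilon\le G$ and $\delta\in(0,1)$. In DRN-R all nodes hold the same iterates, and the guarantees of Theorems 1 and 2 hold. The number of communication rounds is $O(\Lambda^6T\sqrt\kappa/(1-\lambda))$. For symmetric $W$ it is $O(\Lambda^6T\sqrt\kappa/\sqrt{1-\lambda})$.*

**Remark 3.** The SFO complexity does not depend on the spectral gap, and no similarity between the local objectives is assumed.

### 4.3 Comparisons with Related Works

| Work | Data access | Highest Lipschitz derivative | Complexity |
|---|---|---|---|
| [Xian and Huang] | shuffling | first | $N\epsilon^{-2}+\sqrt N\epsilon^{-3}$ |
| [Medyakov *et al.*, 2025]† | shuffling | first | $N\epsilon^{-2}$ |
| [Zhou *et al.*, 2019] | with replacement | first | $N+\sqrt N\epsilon^{-2}$ |
| [Criscitiello and Boumal, 2023] | full gradients | second | $N\epsilon^{-7/4}$ |
| [Agarwal *et al.*, 2017]† | with replacement | second | $N\epsilon^{-3/2}+N^{3/4}\epsilon^{-7/4}$ |
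| [Carmon *et al.*, 2017]† | full gradients | third | $N\epsilon^{-5/3}$ |
| **Theorems 1–3** | shuffling | third | $N\epsilon^{-4/3}+N^{3/4}\epsilon^{-5/3}$ |

Table 1: Component gradients or Hessian-vector products needed for $\epsilon$-stationarity, up to logarithms. A dagger marks Euclidean results.

At the same order of smoothness, we improve on [Carmon *et al.*, 2017] by the factor $\min\{N^{1/4},\epsilon^{-1/3}\}$. For $1\ll N\ll\epsilon^{-4/3}$, our bound is below every other row of Table 1. To our knowledge it is new even in Euclidean space with replacement.

For $N>\epsilon^{-4/3}$, variance reduction with replacement has the smaller bound. For $N>\epsilon^{-8/3}$, so do methods with the $N$-independent bound $O(\epsilon^{-4})$. We do not compare with methods that evaluate entire Hessians.

In Euclidean space, the exponents $7/4$ and $5/3$ are sharp for deterministic first-order methods under second- and third-order smoothness, respectively [D. Zhou, 2026]. This motivates Assumption 3. We do not prove a lower bound for problem (1).

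## 5 Examples

We report no numerical experiments, but we check the assumptions on two problems. Let $a_j\in\mathbb R^d$ be data with $\|a_j\|\le1$.

For the leading eigenvector problem studied in [Xian and Huang], $F_j(x)=-\frac12\|x^Ta_j\|^2$. Here $G=L_0=1$ and $H_0=M_0=0$. This is only an illustration, since specialized eigensolvers are faster.

For orthogonal dictionary learning with $F_j(x)=-\frac14\|x^Ta_j\|_4^4$, one may take $G=1$, $L_0=3$ and $H_0=M_0=6$. In both cases, $L$, $H$ and $M$ are independent of $d$, $r$ and $N$.

## 6 Conclusion

For losses with three bounded derivatives whose average has four, random shuffling on the Stiefel manifold attains SFO complexity $\tilde O(N\epsilon^{-4/3}+N^{3/4}\epsilon^{-5/3})$, in both centralized and decentralized learning. We leave open whether the term $N\epsilon^{-4/3}$ can be removed.

## Appendix: Proofs

The parameter choices give $D\le2^{-8}$ and
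$$MD^4=\omega^2=2^{-24}\epsilon D,\quad\sigma=2^{35}MD^2,\quad\bar\omega\sqrt{2/\sigma}=D,\quad\omega\sqrt{2\sigma}=\epsilon/64.\tag{4}$$
Each of $N,dr,\kappa,T,G/\epsilon$ and $1/\delta$ is at most $\Gamma$. We use finitely many inequalities that follow from
$$C\Gamma^C\Lambda^Cc^\Lambda\le1$$
with absolute constants $C$ and $c<1$. They all hold when $C_0$ is large, and we mark their use by $(\star)$.

### A.1 Proofs of Lemmas 1 and 2

For $\|u\|<1$,
$$R_x(u)=\sum_{i\ge0}\binom{-1/2}{i}(x+u)(u^Tu)^i.$$
This series has one term of each degree. The coefficients have absolute value at most one, $x$ has spectral norm one, and the Frobenius norm is submultiplicative. So the term of degree $j\ge1$ is the diagonal of a $j$-linear map of norm at most one.

Comparison with $\sum_jt^j$ at $t=1/8$ gives $\|D^kR_x(u)\|\le k!(8/7)^{k+1}\le2\cdot k!$ for $k\le4$. The linear term is $u$, so the same comparison gives
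$$\|DR_x(u)v-v\|\le\big((8/7)^2-1\big)\|v\|\le\|v\|/2.$$
Thus $DR_x(u)$ maps between tangent spaces of equal dimension and has all singular values at least $1/2$. Since $\nabla h(u)=DR_x(u)^*\operatorname{grad}f(R_x(u))$, Lemma 1 follows.

By the chain rule, $\nabla^k(F\circ R_x)(u)$ for $k\le4$ is a sum of boundedly many terms. Each is a derivative of $F$ of order between $1$ and $k$, evaluated at $R_x(u)\in\mathcal M$ and applied to derivatives of $R_x$. Lemma 1 now gives Lemma 2. ∎

### A.2 Products Along a Shuffled Epoch

We use two martingale inequalities.

- [Tropp, 2012, Theorem 7.1] Let $X_1,\dots,X_m$ be self-adjoint martingale differences in dimension $d'$, with $\|X_i\|\le c$. Then $\Pr(\lambda_{\max}(\sum_iX_i)\ge t)\le d'e^{-t^2/(8mc^2)}$.
- [Pinelis, 1994, Theorem 3.5] Let $Y_1,\dots,Y_m$ be martingale differences in a Hilbert space, with $\|Y_i\|\le c$. Then $\Pr(\max_k\|\sum_{i\le k}Y_i\|\ge t)\le2e^{-t^2/(2mc^2)}$.

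**Lemma 4.** *Condition on everything before an epoch. Let $S_1,\dots,S_s$ be its first batches of size $B$, where $sB\le N/2$. Suppose that $v_k$ is determined by the samples read before $S_k$ and that $\|v_k\|\le a$. With probability at least $1-3drNe^{-\Lambda}$,*
$$\max_{k\le s}\Big\|\sum_{i\le k}(A_{S_i}-A)v_i\Big\|\le9La\sqrt{\Lambda s/B}.$$

*Proof.* Let $\pi$ be the permutation, and let $\bar A_l$ be the mean of the operators still unread after $l$ samples. Given those samples, $A_{\pi(l+1)}$ has mean $\bar A_l$. Moreover,
$$\bar A_{l+1}-\bar A_l=\frac{\bar A_l-A_{\pi(l+1)}}{N-l-1}.$$
So $\bar A_l$ is a martingale, as in [Serfling, 1974]. It starts at $A$, and its first $sB$ increments have norm at most $4L/N$. Apply Tropp's inequality to both signs and all $l\le sB$. Except with probability $drNe^{-\Lambda}$,
$$\max_{l\le sB}\|\bar A_l-A\|\le8\sqrt2L\sqrt{\Lambda sB}/N.$$

Let $i(l)$ be the index of the batch containing position $l+1$. The sum in the lemma equals
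$$\frac1B\sum_{l<kB}(A_{\pi(l+1)}-\bar A_l)v_{i(l)}+\frac1B\sum_{l<kB}(\bar A_l-A)v_{i(l)}.$$
The first part is a martingale with increments of norm at most $2La/B$. By Pinelis's inequality, its norm is at most $2\sqrt2La\sqrt{\Lambda s/B}$ for all $k$, except with probability $2e^{-\Lambda}$.

The second part has norm at most $8\sqrt2Lsa\sqrt{\Lambda sB}/N\le4\sqrt2La\sqrt{\Lambda s/B}$, because $sB\le N/2$. Finally, $6\sqrt2<9$. ∎

The failure check in Algorithm 1 enforces $\|v_k\|\le a$ in every use of (3). We set unused $v_k$ to zero.

Let $\mathcal G$ be the event that both of the following hold throughout the run.

1. The conclusion of Lemma 4 holds in every epoch that uses (3).
2. Every starting vector satisfies $|\langle w_0,e\rangle|\ge(31/32)^\Lambda$. Here $e$ is a unit eigenvector for the smallest eigenvalue of the current $A$, fixed before $w_0$ is drawn.

Sections A.3–A.5 are deterministic arguments on $\mathcal G$. The only property of the averaging procedure that they use is (2).

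### A.3 Linear Systems

**Lemma 5.** *Let $Q$ be self-adjoint with $\alpha I\preceq Q\preceq\beta I$ and $\alpha>0$. In Algorithm 1, suppose that $\|g_k-(Qz_k-b)\|\le\gamma/16$ whenever $g_k$ is requested. Then no failure occurs, and the output satisfies $\|Qz-b\|\le\vartheta\|b\|$.*

*Regardless of the accuracy of the estimates, as long as no failure has occurred, $sa\le18\gamma/\alpha$ and $\|z_0\|+\sum_k\|v_k\|\le36\|b\|/\alpha$ in every stage.*

*Proof.* The last two bounds follow from $s\le9\sqrt{\beta/\alpha}$ and the halving of $\gamma$.

Suppose that a stage starts with $\|Qz_0-b\|\le\gamma$. Put $y_k=z_k-Q^{-1}b$ and $y_{-1}=y_0$. Define
$$E_k=\|v_k\|^2+\frac1\beta\langle y_k,Qy_{k-1}\rangle=\Big\langle v_k,\Big(I-\frac Q{4\beta}\Big)v_k\Big\rangle+\frac1{4\beta}\big\langle y_k+y_{k-1},Q(y_k+y_{k-1})\big\rangle.$$
The second expression shows that $\sqrt{E_k}$ is a norm of the pair $(y_k,y_{k-1})$, and that $E_k\ge\frac34\|v_k\|^2$.

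An exact step satisfies $y_{k+1}+y_{k-1}=(2I-Q/\beta)y_k$. For such a step,
$$E_{k+1}-E_k=\|y_{k+1}\|^2-\|y_{k-1}\|^2-\langle y_{k+1}-y_{k-1},(2I-Q/\beta)y_k\rangle=0.$$
An error $e_k$ in $g_k$ changes the new pair by $(-e_k/\beta,0)$, which has norm $\|e_k\|/\beta$. Since $E_0\le\gamma^2/(\alpha\beta)$,
$$\sqrt{E_k}\le\frac{\gamma}{\sqrt{\alpha\beta}}+\frac{s\gamma}{16\beta}\le\frac{25}{16}\,\frac\gamma{\sqrt{\alpha\beta}}.$$
Thus $\|v_k\|\le a$ by induction on $k$.

Finally, $\sum_{k<s}g_k=-\beta v_s$. The averaged point therefore has residual at most $\beta a/s+\gamma/16\le\gamma/2$. Induction over the stages completes the proof. ∎

**Lemma 6.** *Let $\tau\ge\sigma$ and $A+\tau\succeq(\tau/4)I$. On $\mathcal G$, Solve$(\tau,b)$ returns $z$ with $\|(A+\tau)z-b\|\le\theta\|b\|$.*

*In every case, it uses $O\big(\Lambda^3(1+N^{-1/4}\sqrt{L/\sigma})\big)$ epochs and $O(\Lambda^3\sqrt\kappa)$ averaging operations.*

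*Proof.* First consider Inner with $\tau\ge\mu$. Here $\alpha=\tau/4$, and every stage has $\gamma\ge\theta^2\|b\|$. By Lemma 5, the errors allowed by (2) contribute at most
$$\theta^3\sigma\cdot36\|b\|/\alpha\le144\theta\gamma\le\gamma/32\qquad(\star)$$
to $g_k$. If $B\ge1$, then $B\ge N/(4s)$. By Lemma 4, the sampling error is then at most
$$18Lsa\sqrt{\Lambda/N}\le1296\,\gamma L\sqrt{\Lambda/N}/\mu\le\gamma/32.$$
If $B=0$, there is no sampling error. Lemma 5 gives relative residual $\theta^2$ in both cases.

There are $O(\Lambda)$ stages, and
$$s\le18\sqrt{1+L/\tau}\le18\sqrt{1+2^{-16}\sqrt N}.$$
In particular, $B=0$ forces $s\le18$. Hence Inner uses $O(\Lambda)$ epochs and $O(\Lambda\sqrt{1+L/\tau})$ averaging operations.

Now let $\tau<\mu$. Then $A+\mu\succeq(\mu/4)I$, and $Q=(A+\tau)(A+\mu)^{-1}$ has spectrum in $[\tau/(4\mu),1]$. A product $Qz_k$ is computed with error at most $4\theta^2\|z_k\|$. We have
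$$\|z_k\|\le144(\mu/\tau)\|b\|,\qquad\gamma\ge\theta\|b\|/2,\qquad\mu/\tau\le2^{16}\kappa\sqrt\Lambda.$$
So this error is at most $\gamma/16$ by $(\star)$. Lemma 5 gives $\|Qy-b\|\le\theta\|b\|/2$.

The last call gives $(A+\mu)z=y+e'$, where $\|e'\|\le\theta^2\|y\|\le\theta\|b\|/2$ by $(\star)$. Since $(A+\tau)z=Q(y+e')$, the accuracy claim follows.

This case makes $O(\Lambda\sqrt{\mu/\tau})$ calls to Inner$(\mu,\cdot)$. Substituting the value of $\mu$ and using $\tau\ge\sigma$ gives the cost bounds. ∎

### A.4 The Curvature Search

We first show that
$$|\mathsf S(z)-(h(z)-h(0))|\le\omega^2/4\qquad\text{for }\|z\|\le D.\tag{5}$$
The function $t\mapsto\langle\nabla h(tz),z\rangle$ has third derivative bounded by $MD^4$. On $[0,1]$, it therefore differs from its quadratic Taylor polynomial at $1/2$ by at most $MD^4/48$. Simpson's rule is exact for quadratics and has positive weights, so its error is at most $\omega^2/24$. The gradient errors add at most $\theta GD\le\omega^2/8$, by (4) and $(\star)$. This proves (5).

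**Lemma 7.** *On $\mathcal G$, either Step 1 makes a move that decreases $f$ by at least $2^{31}\omega^2$, or it finishes and $A\succeq-\frac38\sigma I$.*

*Proof.* We show that $A\succeq-\frac34\tau I$ whenever the shift $\tau$ is reached. This holds for $\tau_0\ge2L$. It suffices to show that, under this condition, $\lambda_{\min}(A)<-\frac38\tau$ triggers a move.

Let $Z=\tau(A+\tau)^{-1}$, so that $\|Z\|\le4$. Lemma 6 gives $\|w_{i+1}-Zw_i\|\le4\theta\|w_i\|$. Hence $\|w_i\|\le5^i$, and
$$\|w_\Lambda-Z^\Lambda w_0\|\le4\theta\sum_{i<\Lambda}4^{\Lambda-1-i}5^i\le4\theta5^\Lambda=1.$$

Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue above $-\tau/3$. On these spaces $Z$ has norm at most $3/2$. Its eigenvalue along $e$ exceeds $8/5$. Therefore
$$\|\Pi w_\Lambda\|\le2(3/2)^\Lambda,\qquad\|w_\Lambda\|\ge\tfrac12(8/5)^\Lambda(31/32)^\Lambda.$$
Thus $\|\Pi w\|\le4(30/31)^\Lambda$, and
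$$\langle w,Aw\rangle\le-\tau/3+\kappa\tau\|\Pi w\|^2\le-0.3\tau\qquad(\star).$$
The computed quotient has error at most $\theta^3\sigma\le0.02\tau$, so a move is made. If the last shift $\tau=\sigma$ causes no move, this argument gives $A\succeq-\frac38\sigma I$.

Any move in Step 1 has $\langle w,Aw\rangle\le-\sigma/4$. The odd Taylor terms cancel between $Dw$ and $-Dw$, so
$$\tfrac12\big(h(Dw)+h(-Dw)\big)-h(0)\le-\frac{\sigma D^2}8+\frac{MD^4}{24}=-2^{32}\omega^2+\frac{\omega^2}{24}.$$
By (5), choosing the sign through $\mathsf S$ loses at most $\omega^2/2$. ∎

### A.5 The Newton Steps

**Lemma 8.** *Suppose that $\mathcal G$ holds and Step 3 is reached. Then one of the following occurs.*

1. *A test makes a move that decreases $f$ by at least $\omega^2/2$.*
2. *Step 4 moves to $y=R_x(u_\Lambda)$, where $\|\operatorname{grad}f(y)\|\le3\epsilon/4$ and $f(y)\le f(x)+257\omega^2$.*

*Proof.* Put $P=A+\sigma$, $\|v\|_P^2=\langle v,Pv\rangle$, $g=\nabla h(0)$ and $\mathcal T=\nabla^3h(0)$. By Lemma 7, $P\succeq(\sigma/2)I$. Hence $\|v\|\le\sqrt{2/\sigma}\|v\|_P$, and $\|v\|_P\le\bar\omega$ implies $\|v\|\le D$.

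By (2), the denominator in the definition of $\hat v$ lies between $\|v\|_P$ and $2\|v\|_P$. All directions tested in Step 3 therefore have $P$-norm at most $\bar\omega$. By (5), a move made by such a test decreases $f$ by at least $\omega^2/2$. We may thus assume that each test in Step 3 rejects when it is reached.

*What a rejection certifies.* Since $MD^2/24\le\sigma/2$, Taylor's theorem gives
$$h(z)-h(0)\le\langle g,z\rangle+\tfrac12\|z\|_P^2+\tfrac16\mathcal T[z,z,z]\qquad(\|z\|\le D).\tag{6}$$
Suppose that Test$(z)$ rejects, where $\|z\|_P\le t$ and $\omega\le t\le\bar\omega$. By (5), the value of $h$ exceeds $h(0)-\omega^2$ at $\pm z$ and $\pm z/2$. Write $c_1=\langle g,z\rangle$ and $c_3=\mathcal T[z,z,z]/6$. Then (6) yields
$$|c_1+c_3|\le\tfrac32t^2,\qquad|c_1/2+c_3/8|\le\tfrac98t^2.$$
Solving for $c_1$ and $c_3$ gives
$$|\langle g,z\rangle|\le\tfrac72t^2,\qquad|\mathcal T[z,z,z]|\le30t^2.\tag{7}$$

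The polarization identity states that
$$24\,\mathcal T[a,b,c]=\sum_{\iota,\iota'\in\{\pm1\}}\iota\iota'\,\mathcal T[a+\iota b+\iota'c]^3,$$
where $\mathcal T[z]^3=\mathcal T[z,z,z]$. Apply (7) with $t=\bar\omega$ to the four tests at index $j\ge1$. This gives $|\mathcal T[\hat m_j,\hat\xi_{j-1},\hat\xi_j]|\le135/\bar\omega$, and so
$$|\mathcal T[m_j,\xi_{j-1},\xi_j]|\le\frac{1080}{\bar\omega}\|m_j\|_P\|\xi_{j-1}\|_P\|\xi_j\|_P.\tag{8}$$

*Contraction.* Let $\Phi(u)=h(u)+\frac\sigma2\|u\|^2$ and $e_j=P\xi_j+\nabla\Phi(u_j)$. Put
$$\eta=4\theta G\sqrt{2/\sigma}=512\,\theta\omega G/\epsilon.$$
We prove by induction that, for $0\le j\le\Lambda$,
$$\|\xi_j\|_P\le7\omega2^{-j}+4\eta,\qquad\|u_{j+1}\|_P\le16\omega.\tag{9}$$
The second bound follows by summing the first over the indices up to $j$, since $14\omega+4(\Lambda+1)\eta\le16\omega$ by $(\star)$.

Whenever $\|u_j\|_P\le16\omega$, (4) gives $\sigma\|u_j\|\le\epsilon/4$. The vector passed to Solve then has norm at most $3G$. By (2) and Lemma 6, $\|e_j\|\le4\theta G$. Consequently $|\langle e_j,v\rangle|\le\eta\|v\|_P$ for every $v$.

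For $j=0$, (7) with $t=\omega$ gives $|\langle g,\xi_0\rangle|\le7\omega\|\xi_0\|_P$. Since $\|\xi_0\|_P^2=\langle e_0-g,\xi_0\rangle$, we obtain $\|\xi_0\|_P\le7\omega+\eta$.

For $j\ge1$, integrate $\nabla^2\Phi$ along the segment from $u_{j-1}$ to $u_j$. On this segment, $\|\nabla^2\Phi(u)-P-\mathcal T[u,\cdot,\cdot]\|\le MD^2/2$. Therefore
$$\nabla\Phi(u_j)=e_{j-1}+\mathcal T[m_j,\xi_{j-1},\cdot]+\varrho_j,\qquad\|\varrho_j\|\le\tfrac12MD^2\|\xi_{j-1}\|.$$
Insert this into $\|\xi_j\|_P^2=\langle e_j-\nabla\Phi(u_j),\xi_j\rangle$. Using (8) and $\|m_j\|_P\le16\omega$, we get
$$\|\xi_j\|_P\le2\eta+\Big(\frac{17280\,\omega}{\bar\omega}+\frac{MD^2}\sigma\Big)\|\xi_{j-1}\|_P\le2\eta+\tfrac12\|\xi_{j-1}\|_P.$$
This proves (9). In particular, all gradient requests lie in the ball of radius $D$, including those of Step 4.

*The last point.* Since $\|P\|\le\sigma\kappa$,
$$\|\nabla\Phi(u_\Lambda)\|\le\sqrt{\sigma\kappa}\,\big(7\omega2^{-\Lambda}+4\eta\big)+4\theta G\le\epsilon/8\qquad(\star).$$
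Hence $\|\nabla h(u_\Lambda)\|\le3\epsilon/8$, and Lemma 1 gives $\|\operatorname{grad}f(y)\|\le3\epsilon/4$.

If Test$(u_\Lambda)$ makes a move, the first alternative holds by (5). Otherwise $h(-u_\Lambda)>h(0)-\omega^2$. Adding (6) at $u_\Lambda$ and $-u_\Lambda$ gives
$$h(u_\Lambda)+h(-u_\Lambda)-2h(0)\le\|u_\Lambda\|_P^2\le256\omega^2.$$
So the second alternative holds. ∎

### A.6 Proofs of Theorems 1 and 2

*Cost.* Step 1 uses $O(\Lambda)$ shifts, so one iteration calls Solve $O(\Lambda^2)$ times. It also uses $O(\Lambda)$ further epochs, each with one averaging operation. Lemma 6 and the limit of $T$ iterations give the stated numbers of epochs and averaging operations on every run. The SFO bound follows from $\omega^2=2^{-32}\epsilon^{4/3}M^{-1/3}$ and the value of $\sigma$.

*Probability.* A uniform unit vector in dimension at most $dr$ satisfies $\Pr(|\langle w_0,e\rangle|<\chi)\le\chi\sqrt{dr}$. Combine this with Lemma 4 and take a union bound over the run:
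$$\Pr(\mathcal G^c)\le O(\Lambda^5T\sqrt\kappa)\,drNe^{-\Lambda}+O(\Lambda T)\sqrt{dr}\,(31/32)^\Lambda\le\delta/2\qquad(\star).$$

*Termination.* Work on $\mathcal G$. Lemmas 6–8 show that no failure occurs within an iteration. After the second alternative of Lemma 8, the next gradient estimate has norm at most $7\epsilon/8$, because $\theta G\le\epsilon/8$ by $(\star)$. The next iteration therefore either returns or makes a move in Step 1.

In the latter case, group these two iterations together. They decrease $f$ by at least $(2^{31}-257)\omega^2\ge\omega^2$. Every other iteration that makes a move decreases $f$ by at least $\omega^2/2$.

If the algorithm did not return, at most its last iteration would be left unpaired. The first $T-1$ or $T$ iterations would then decrease $f$ by at least $(T-1)\omega^2/2>\Delta$, which is impossible.

The returned point satisfies $\|\operatorname{grad}f(x)\|\le7\epsilon/8+\theta G\le\epsilon$. By Lemma 7, it also satisfies $\operatorname{Hess}f(x)\succeq-(\sigma/2)I$. This proves Theorem 1.

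*Parallel time.* CRN-R generates uniform permutations, so the preceding arguments apply to it. The number $X$ of samples that a given worker contributes to a batch of size $B$ is hypergeometric with mean $B/n$.

The expectation of a convex function of a sum is no larger without replacement than with replacement [Hoeffding, 1963, Theorem 4]. Hence $\mathbb Ee^X\le e^{(e-1)B/n}$, and
$$\Pr(X>2B/n+\Lambda)\le e^{-\Lambda}.$$
By $(\star)$, with probability at least $1-\delta/2$ this threshold is exceeded for no worker and no batch. Parallel time is then $O(K)$ per epoch plus $O(\Lambda)$ per averaging operation. This proves Theorem 2. ∎

### A.7 Proofs of Lemma 3 and Theorem 3

Let $c_q=\|p(W)-J\|_2$. The choice $p(t)=t^q$ gives $c_q\le\lambda^q$.

For symmetric $W$ and $\lambda>0$, let $\mathsf T_q$ be the Chebyshev polynomial and take $p(t)=\mathsf T_q(t/\lambda)/\mathsf T_q(1/\lambda)$. This gives $c_q\le2(1+\sqrt{1-\lambda})^{-q}$. If $\lambda=0$, then $W=J$ and the first choice suffices.

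In either case, the stated order of $q$ ensures
$$c_q\le\frac{\theta^3}{2\kappa n^{3/2}}.$$
In particular $c_q<1/n$, so every entry of $p(W)$ is positive. Every node can therefore be reached from every other in at most $q$ steps. Step 2 of Algorithm 3 thus gives all nodes the same entrywise maximum $y^*$ of the matrices $y_i'$ from Step 1.

Let $\bar y$ be the mean of the $y_i$. Each entry of $y^*$ is the corresponding entry of some $y_i'$, so
$$\|y^*-\bar y\|^2\le\sum_i\|y_i'-\bar y\|^2\le c_q^2\,n\max_i\|y_i\|^2.$$
Projection onto $T_x\mathcal M$ does not increase this error, since $\bar y$ is tangent.

For gradients, $\|y_i\|\le2nG$, so the error is at most $\theta G$. For products, $\|y_i\|\le nL\|v\|$, so the error is at most $\theta^3\sigma\|v\|/2$. The finite differences add at most another $\theta^3\sigma\|v\|/2$. This proves (2) and Lemma 3.

All nodes now receive identical estimates and use the same starting vectors, so they make identical decisions. Each estimate depends only on samples already read, as Lemma 4 requires. Sections A.2–A.6 apply unchanged. Each averaging operation takes $2q$ rounds, which proves Theorem 3. ∎
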